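\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\Gam}{\mathbf\Gamma}
\newcommand{\Del}{\mathbf\Delta}
\newcommand{\one}{\mathbf 1_d}

\begin{document}

\title{A Short Proof of the Bootstrap Coverage Expansion\\
for the $k$-th Largest Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Song and Feng on the second-order
coverage of the wild bootstrap for the $k$th largest coordinate of a
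high-dimensional sum. The summands are divided at random into two halves, and
each half is interpolated to a Gaussian vector with its own parameter. The
Stein identity is used once for each half, and the two first-order errors
multiply. The remaining terms contain a Gaussian component of fixed size and
are expanded by Taylor's formula. This removes the higher-order Stein
decomposition and the signed smoothing inequality on which the earlier proof
depends. With $L_n=\log(end)$, the argument also reduces the remainder from
$L_n^{12}/n$ to $L_n^8/n$, under a weaker growth condition.
\end{abstract}

\section{Introduction}

Bootstrap inference for the maximum of a high-dimensional sum rests on the
Gaussian approximation theory of \citet{CCK2013,CCK2017}. The error bounds were
improved by \citet{DengZhang2020} and \citet{CCKK2022}, and for nondegenerate
covariance matrices they reach $n^{-1/2}$ up to logarithms
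\citep{FangKoike2021,CCKoike2023}. To go beyond this order one needs an
Edgeworth expansion.

\citet{Koike2026} proved such an expansion over rectangles for summands with
Stein kernels, extending a univariate argument of \citet{FangLiu2022}. He
deduced an expansion of the bootstrap coverage probability for the maximum,
with a remainder of order $n^{-1}$ up to logarithms. More recent expansions
under Cram\'er-type conditions are due to \citet{Das2026}, for self-normalized
sums, and to \citet{JirakPeer2027}, for maxima of weakly dependent coordinates.

For the $k$th largest coordinate, first-order approximations were obtained by
\citet{Ding2026}, and the coverage expansion is the main theorem of
\citet[Theorem~2.1]{SongFeng2026}. Their proof, the only one we know of,
carries Koike's method over to order-statistic events. That method applies the
Stein identity repeatedly to the whole sum. After the first application the
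coefficients depend on the summands that must be integrated by parts next. The
result is a remainder made of nine random tensors with different time weights,
controlled by five groups of mixed moments. A smoothing inequality for signed
measures is then needed to return to indicator functions.

The aim of this paper is to prove the same theorem without these steps. Split
the summands into two halves whose sums have laws $\mu$ and $\mu'$, and let
$\nu$ be the centered Gaussian law with half of the total covariance. Then
\begin{equation}\label{eq:idea}
 \mu*\mu'=\mu*\nu+\nu*\mu'-\nu*\nu+(\mu-\nu)*(\mu'-\nu).
\end{equation}
The first three terms on the right are already smoothed by $\nu$, so Taylor's
formula expands them without any Stein kernel. In the last term the two factors
involve different observations. The first-order Stein-kernel estimate, of the
kind used by \citet{FangKoike2021}, therefore applies to each factor separately
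and gives $n^{-1/2}\cdot n^{-1/2}$ up to logarithms.

Identity~\eqref{eq:idea} is the two-factor case of the expansion of
\citet{Bergstrom1951}. Related devices appear in \citet{FangLiu2022}, who split
a sum at random to isolate its continuous component, and in
\citet{GaoZhang2026}, who use a Bernoulli-thinned sum plus a Gaussian vector to
match third moments. We have not seen \eqref{eq:idea} used to replace the
iteration of the Stein identity. The reduction of coverage to an Edgeworth
expansion is not new. As in \citet{Hall1992}, \citet{Koike2026} and
\citet{SongFeng2026}, we linearize the critical value and move its random part
into the sum. Apart from textbook inequalities, the only result we use without
proof is Gaussian isoperimetry.

Section~\ref{sec:main} states the coverage theorem and the distribution
expansion behind it. Section~\ref{sec:con} contains concluding remarks, and
Appendix~\ref{app} gives the proofs.

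\medskip
\noindent\textbf{Notation.}
Let $x_{[k]}$ be the $k$th largest coordinate of $\bm x\in\R^d$, and let
$\one=(1,\dots,1)^\top$. Note that
\begin{equation}\label{eq:order}
 |x_{[k]}-y_{[k]}|\le\|\bm x-\bm y\|_\infty,
 \qquad (\bm x+a\one)_{[k]}=x_{[k]}+a .
\end{equation}
For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$
and $\|\cdot\|_\infty$ are the entrywise inner product and norms, and $\otimes$
is the tensor product. For a random tensor put
$\|\mathsf V\|_{(q)}=(\E\|\mathsf V\|_\infty^q)^{1/q}$. The tensor of $r$th
partial derivatives of $g$ is $\nabla^rg$, and $C_b^\infty$ is the class of
bounded smooth functions on $\R^d$ with bounded derivatives. We write
$\phi,\Phi$ for the standard normal density and distribution function,
$\phi_{\mathbf V}$ for the density of $N(\bm0,\mathbf V)$, and $\Prob^*,\E^*$
for probability and expectation given the data. Finally,
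\[
 L=L_n=\log(end),\qquad L_d=\log(ed),\qquad r_n=L_n^8/n .
\]

\section{Main Results}\label{sec:main}

\subsection{Asymptotic expansion of coverage probability}

Fix $1\le k\le d$. For independent centered random vectors
$\bm X_1,\dots,\bm X_n$ in $\R^d$ and multipliers $w_1,\dots,w_n$, put
$\bar{\bm X}^{\,r}=n^{-1}\sum_i\bm X_i^{\otimes r}$,
$\bar{\bm X}=\bar{\bm X}^{\,1}$, and
\[
 \bm S_n=\frac1{\sqrt n}\sum_{i=1}^n\bm X_i,\qquad
 \bm S_n^*=\frac1{\sqrt n}\sum_{i=1}^nw_i(\bm X_i-\bar{\bm X}),\qquad
 \Sig=\E\bar{\bm X}^{\,2},\qquad \mathsf M_3=\E\bar{\bm X}^{\,3}.
\]
The $k$th largest coordinates of $\bm S_n$ and $\bm S_n^*$ are $T_{n,[k]}$ and
$T_{n,[k]}^*$. The bootstrap distribution function and its quantiles are
\[
 \hat F_{n,k}(t)=\Prob^*(T^*_{n,[k]}\le t),\qquad
 \hat c_{p,k}=\inf\{t:\hat F_{n,k}(t)\ge p\}.
\]

\begin{assumption}\label{ass:data}
Each $\bm X_i$ has a Stein kernel $\bm\tau_i=\bm\tau_i(\bm X_i)$, that is,
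\begin{equation}\label{eq:kernel}
 \E\sum_jX_{ij}h_j(\bm X_i)
 =\E\sum_{j,\ell}\tau_{i,j\ell}\,\partial_\ell h_j(\bm X_i)
\end{equation}
whenever $h:\R^d\to\R^d$ is smooth and both sides are finite. For some
$b,\sigma_*>0$,
\begin{enumerate}[label=(\roman*)]
\item $\lambda_{\min}(\Sig)\ge\sigma_*^2$;
\item $\|X_{ij}\|_{\psi_1}\le b$ and
$\|\tau_{i,j\ell}-\E\tau_{i,j\ell}\|_{\psi_1}\le b^2$ for all $i,j,\ell$,
\end{enumerate}
where $\|Y\|_{\psi_1}=\inf\{a>0:\E e^{|Y|/a}\le2\}$.
\end{assumption}

\begin{assumption}\label{ass:mult}
The $w_i$ are i.i.d.\ with mean zero and variance one, and are independent of
the data. Either $w_1$ has a Stein kernel $\tau^w$ with $|w_1|\le b_w$ and
$|\tau^w(w_1)|\le b_w^2$ for some $b_w\ge1$, or $w_1\sim N(0,1)$. In the second
case $\tau^w\equiv1$ and we set $b_w=1$. Write $\gamma=\E w_1^3$.
\end{assumption}

\begin{remark}\label{rem:basic}
Linear test functions in \eqref{eq:kernel} give
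$\E\bm\tau_i=\E\bm X_i^{\otimes2}$, and likewise $\E\tau^w(w_1)=1$.
Condition~(ii) gives $\E X_{ij}^2\le4b^2$ and $\|\mathsf M_3\|_\infty\le12b^3$.
\citet{SongFeng2026} also list variance bounds and an asymptotic scaling
condition among their assumptions. Neither has to be imposed here.
\end{remark}

Let $\bm Z\sim N(\bm0,\Sig)$, $G_k(t)=\Prob(Z_{[k]}\le t)$ and $f_k=G_k'$.
Define
\[
 \mathsf J_r(t)=\int_{\{z_{[k]}\le t\}}\nabla^r\phi_{\Sig}(\bm z)\,d\bm z,
 \qquad c_\alpha=G_k^{-1}(1-\alpha),\qquad f_\alpha=f_k(c_\alpha),\qquad
 \mathbf\Psi_\alpha=\mathsf J_2(c_\alpha).
\]
The two correction terms are
\[
 Q_{n,k}(t)=-\frac{\langle\mathsf M_3,\mathsf J_3(t)\rangle}{6\sqrt n},\qquad
 R_{n,k}(\alpha)=
 \frac{\langle\bar{\bm X}^{\,3}\otimes\one,\mathbf\Psi_\alpha^{\otimes2}\rangle}
      {2\sqrt n\,f_\alpha}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:mult} hold, and let
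$\epsilon\in(0,1/2)$. There are $c,C>0$, depending only on
$k,b,\sigma_*,b_w,\epsilon$, such that $L_n^9\le cn$ implies
\[
 \sup_{\epsilon<\alpha<1-\epsilon}
 \Bigl|\Prob(T_{n,[k]}\ge\hat c_{1-\alpha,k})
 -\bigl[\alpha-(1-\gamma)Q_{n,k}(c_\alpha)-\E R_{n,k}(\alpha)\bigr]\Bigr|
 \le C\frac{L_n^8}n .
\]
The event $\{T_{n,[k]}>\hat c_{1-\alpha,k}\}$ obeys the same bound, and
\[
 \sup_{\epsilon<\alpha<1-\epsilon}\E|R_{n,k}(\alpha)|\le CL_d^2/\sqrt n .
\]
\end{theorem}

Since $L_n\ge1$, Theorem~\ref{thm:main} contains Theorem~2.1 of
\citet{SongFeng2026}, which assumes $L_n^{12}\le cn$ and has remainder
$CL_n^{12}/n$.

\subsection{Distribution expansion by random splitting}

Theorem~\ref{thm:main} follows from two applications of the next result, one to
the bootstrap sum and one to a perturbation of $\bm S_n$.
Condition~\eqref{eq:stein} is a form of the approximate Stein kernel of
\citet{Koike2026}.

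\begin{theorem}\label{thm:edge}
Let $\Sig$ be as in Assumption~\ref{ass:data}, and let $L^8\le n$. Let
$(\bm\xi_i,\Gam_i,\bm\beta_i)$, $i\le n$, be independent random elements of
$\R^d\times\R^{d\times d}\times\R^d$ with $\E\bm\xi_i=\E\bm\beta_i=\bm0$ and
\begin{equation}\label{eq:stein}
 \E\langle\bm\xi_i,\nabla g(\bm\xi_i)\rangle
 =\E\langle\Gam_i,\nabla^2g(\bm\xi_i)\rangle
 +\E\langle\bm\beta_i,\nabla g(\bm\xi_i)\rangle,\qquad g\in C_b^\infty .
\end{equation}
Put $\bm W=\sum_i\bm\xi_i$, $\Del=\sum_i\E\bm\xi_i^{\otimes2}-\Sig$,
$\mathsf K=\sum_i\E\bm\xi_i^{\otimes3}$ and
\[
 H(t)=\tfrac12\langle\Del,\mathsf J_2(t)\rangle
      -\tfrac16\langle\mathsf K,\mathsf J_3(t)\rangle .
\]
Suppose that, for a constant $M$ and all $i$,
\begin{gather}
 \|\bm\xi_i\|_{(4)}\le ML/\sqrt n,\qquad
 \|\Gam_i\|_{(2)}+\|\bm\beta_i\|_{(2)}\le ML^2/n,\label{eq:size}\\
 \Bigl\|\sum_i\E\Gam_i-\Sig\Bigr\|_\infty+\|\Del\|_\infty
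 +\sqrt L\,\|\mathsf K\|_\infty\le ML^{5/2}/\sqrt n .\label{eq:mean}
\end{gather}
Then, for all $t,x\in\R$,
\[
 \bigl|\Prob(W_{[k]}\le t+x)-G_k(t)-xf_k(t)-H(t)\bigr|\le C(r_n+Lx^2),
\]
where $C$ depends only on $k,b,\sigma_*,M$.
\end{theorem}

At $x=0$, Theorem~\ref{thm:edge} is an Edgeworth expansion around
$N(\bm0,\Sig)$. The shift $x$ is included so that quantiles can be read off
directly. The covariance of $\bm W$ may be singular, as it is for the bootstrap
sum when $d\ge n$.

\section{Conclusion}\label{sec:con}

Once the sum is split in two, the second-order coverage expansion for the $k$th
largest coordinate needs only a first-order use of Stein kernels. The statistic
enters the proof only through \eqref{eq:order} and the derivative bound of
Lemma~\ref{lem:deriv}. We have used crude moment estimates throughout and do not
claim that the power $L_n^8$ is optimal. For $k=1$, the remainder in
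\citet[Theorem~2.3]{Koike2026} has a smaller logarithmic factor. The separate
results of \citet{SongFeng2026} on the double bootstrap and on Poisson
approximation under mixing are not considered here.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs of the main results}\label{app}

We first record the Gaussian and moment bounds, then prove
Theorem~\ref{thm:edge}, and finally apply it twice. Constants, including those
in $O(\cdot)$, depend only on the parameters listed in the theorem being proved.
We take $c\le1$, so that $L^8\le n$ throughout.

\subsection{Gaussian derivative and density bounds}

For a fixed threshold $t$ and $v>0$, define
\[
 F_v(\bm x)=\Prob\{(\bm x+\sqrt v\bm Z)_{[k]}\le t\}
 =\int_{\{z_{[k]}\le t\}}\phi_{v\Sig}(\bm z-\bm x)\,d\bm z .
\]
This function is smooth and solves the heat equation
\begin{equation}\label{eq:heat}
 \partial_vF_v=\tfrac12\langle\Sig,\nabla^2F_v\rangle .
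\end{equation}
The following bound is due to \citet{SongFeng2026}; for rectangles see
\citet{AHT1998}. We replace their computation of mixed derivatives by a product
estimate.

\begin{lemma}[Gaussian derivatives]\label{lem:deriv}
For every $r\ge1$, $v>0$, $t\in\R$ and $\bm x\in\R^d$,
\[
 \|\nabla^rF_v(\bm x)\|_1\le C_{k,r}\{L_d/(\sigma_*^2v)\}^{r/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
Write $\bm Z=\sigma_*\bm N+\bm Z'$, with $\bm N$ standard Gaussian and
independent of $\bm Z'$. Conditioning on $\bm Z'$ gives
$F_v(\bm x)=\E P\{(\bm x+\sqrt v\bm Z'-t\one)/(\sigma_*\sqrt v)\}$, where
\[
 P(\bm y)=\sum_{I\subset\{1,\dots,d\},\ |I|<k}\
 \prod_{j\in I}\Phi(y_j)\prod_{j\notin I}\{1-\Phi(y_j)\}.
\]
It suffices to prove $\|\nabla^rP(\bm y)\|_1\le C_{k,r}L_d^{r/2}$. For
$1\le m\le r$ and $y\in\R$,
\begin{equation}\label{eq:mills}
 |\Phi^{(m)}(y)|\le C_r(1+|y|)^{m-1}\phi(y)
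 \le C_r'L_d^{m/2}\{\Phi(y)+1/d\}.
\end{equation}
For $|y|\le2\sqrt{L_d}$ the second inequality follows from Mills' bound
$\phi(y)\le(1+|y|)\Phi(y)$. For larger $|y|$ the middle term is at most
$C_r'e^{-y^2/4}\le C_r'/d$.

Fix $\bm y$, let $h=a/\sqrt{L_d}$, and put
$[g]=\sum_{m=0}^rh^m\|\nabla^mg(\bm y)\|_1/m!$. This seminorm satisfies
$[g_1g_2]\le[g_1][g_2]$ by Leibniz' rule. The factors $\Phi(y_j)$ and
$1-\Phi(y_j)$ have seminorms $p_j+e_j$ and $1-p_j+e_j$, where
\[
 p_j=\Phi(y_j),\qquad e_j=\sum_{m=1}^rh^m|\Phi^{(m)}(y_j)|/m! .
\]
By \eqref{eq:mills}, $3e_j\le p_j+1/d$ if $a=a(r)>0$ is small enough. Since
$1\le2^{k-|I|}$ when $|I|<k$, extending the sum to all $I$ gives
\[
 \frac{h^r}{r!}\|\nabla^rP(\bm y)\|_1\le[P]
 \le2^k\prod_{j=1}^d\Bigl(1-p_j+e_j+\frac{p_j+e_j}2\Bigr)
 \le2^k\Bigl(1+\frac1{2d}\Bigr)^d\le2^{k+1}.\qedhere
\]
\end{proof}

By \eqref{eq:order}, $\mathsf J_r(t+x)=(-1)^r\nabla^rF_1(-x\one)$. Hence, with
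$\mathsf J_0=G_k$,
\begin{equation}\label{eq:J}
 \sup_t\Bigl\|\frac{d^m}{dt^m}\mathsf J_r(t)\Bigr\|_1\le CL_d^{(r+m)/2},
 \qquad r+m\le4 .
\end{equation}
The next lemma and its proof are as in \citet{SongFeng2026}; see also
\citet[Remark~5.1]{Koike2026}.

\begin{lemma}[Density at a quantile]\label{lem:density}
For $\alpha\in(0,1)$, $f_\alpha\ge\phi\{\Phi^{-1}(1-\alpha)\}/(2b)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Gaussian isoperimetry \citep{Borell1975} states that if a Borel set has standard
Gaussian measure $p$, then its Euclidean $h$-neighborhood has measure at least
$\Phi\{\Phi^{-1}(p)+h\}$. The map $\bm z\mapsto(\Sig^{1/2}\bm z)_{[k]}$ is
$2b$-Lipschitz, by \eqref{eq:order} and $\Sigma_{jj}\le4b^2$. Therefore
$G_k(c_\alpha+2bh)\ge\Phi\{\Phi^{-1}(1-\alpha)+h\}$ for $h\ge0$, with equality
at $h=0$. Compare the right derivatives at $h=0$.
\end{proof}

Put $\mathbf A_\alpha=\mathbf\Psi_\alpha/(2f_\alpha)$, a symmetric matrix. For
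$\epsilon<\alpha<1-\epsilon$, Lemma~\ref{lem:density} and \eqref{eq:J} give
\begin{equation}\label{eq:central}
 1/f_\alpha\le C,\qquad
 \|\mathbf\Psi_\alpha\|_1+\|\mathbf A_\alpha\|_1\le CL_d,\qquad
 |Q_{n,k}(c_\alpha)|\le CL_d^{3/2}/\sqrt n .
\end{equation}

\subsection{Moment bounds}

We use one standard inequality of Nemirovski type; see \citet{DGVW2010} for
$q=2$.

\begin{lemma}[Maximal inequality]\label{lem:max}
For independent centered random vectors $\bm V_i$ in $\R^N$ and $q\ge2$,
\[
 \Bigl\|\sum_i\bm V_i\Bigr\|_{(q)}
 \le2e\sqrt{q+\log N}\,\Bigl(\sum_i\|\bm V_i\|_{(q)}^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Symmetrization with independent signs $\varsigma_i$ costs a factor $2$. Let
$p=q+\log N$. Given the $\bm V_i$, Khintchine's inequality in each coordinate
bounds the $L^p$ norm of $\|\sum_i\varsigma_i\bm V_i\|_\infty$, and hence its
$L^q$ norm, by $N^{1/p}\sqrt p\,(\sum_i\|\bm V_i\|_\infty^2)^{1/2}$. Now use
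$N^{1/p}\le e$ and the triangle inequality in $L^{q/2}$.
\end{proof}

By Assumption~\ref{ass:data} and Remark~\ref{rem:basic}, the entries of
$\bm X_i$ and $\bm\tau_i$ have $L^p$ norms at most $Cp$ for all $p\ge1$. Taking
$p=6L$, for which $d^{2/p}\le e$, gives
\begin{equation}\label{eq:envelope}
 \|\bm X_i\|_{(6L)}+\|\bm\tau_i\|_{(6L)}\le CL .
\end{equation}
Lemma~\ref{lem:max} then yields
$\|\bar{\bm X}^{\,r}-\E\bar{\bm X}^{\,r}\|_{(2L)}\le CL^{r+1/2}/\sqrt n$ for
$r\le3$. By Markov's inequality,
$\Prob(\|\mathsf V\|_\infty>e\|\mathsf V\|_{(2L)})\le e^{-2L}\le n^{-2}$ for any
random tensor $\mathsf V$. So there is an event $\mathcal E_n$, with
$\Prob(\mathcal E_n^c)\le4/n$, on which
\begin{equation}\label{eq:event}
 \max_i\|\bm X_i\|_\infty\le CL,\qquad
 \|\bar{\bm X}^{\,r}-\E\bar{\bm X}^{\,r}\|_\infty\le CL^{r+1/2}/\sqrt n
 \quad(r=1,2,3).
\end{equation}

\subsection{Distribution expansion}

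\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Let $\theta_1,\dots,\theta_n$ be i.i.d.\ Bernoulli$(1/2)$ variables, independent
of the triples, and put
\[
 \bm Y=\sum_i\theta_i\bm\xi_i,\qquad
 \bm Y'=\sum_i(1-\theta_i)\bm\xi_i,\qquad \rho=1-n^{-4}.
\]
Fix $t$. For $(s,u)\in[0,\rho]^2$ define
\[
 \Lambda(s,u)=\E F_v(s\bm Y+u\bm Y'),\qquad v=v(s,u)=1-\frac{s^2+u^2}2 .
\]
On this square $v\ge1-\rho^2>0$, so Lemma~\ref{lem:deriv} and \eqref{eq:size}
justify all differentiations under the expectation below. As $\bm Y$ and
$\bm Y'$ have the same law, $\Lambda(0,\rho)=\Lambda(\rho,0)$, and therefore
\begin{equation}\label{eq:square}
 \Lambda(\rho,\rho)=2\Lambda(\rho,0)-\Lambda(0,0)
 +\int_0^\rho\!\!\int_0^\rho\partial_u\partial_s\Lambda\,du\,ds .
\end{equation}
This is the form of \eqref{eq:idea} that we use.

\medskip\noindent\emph{Step 1: the mixed derivative.}
By \eqref{eq:heat},
\[
 \partial_s\Lambda=\E\bigl[\langle\bm Y,\nabla F_v\rangle
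 -\tfrac s2\langle\Sig,\nabla^2F_v\rangle\bigr],
\]
where, throughout this step, the derivatives of $F_v$ are evaluated at
$s\bm Y+u\bm Y'$ and $s,u>0$. Condition on all the $\theta_j$ and on all triples
but the $i$th. If $\theta_i=1$, apply \eqref{eq:stein} to $F_v(s\bm Y+u\bm Y')$
as a function of $\bm\xi_i$, and divide by $s$. Summing over $i$ gives
\[
 \partial_s\Lambda=\E[\mathcal D_sF_v],\qquad
 \mathcal D_s=s\Bigl\langle\sum_i\theta_i\Gam_i-\tfrac12\Sig,\nabla^2\Bigr\rangle
 +\Bigl\langle\sum_i\theta_i\bm\beta_i,\nabla\Bigr\rangle .
\]
The coefficients of $\mathcal D_s$ do not involve any triple with $\theta_i=0$,
and $\mathcal D_sF_v$ again solves \eqref{eq:heat}. The same computation can
thus be made in the variable $u$, with $\mathcal D_sF_v$ in place of $F_v$. It
gives
\[
 \partial_u\partial_s\Lambda=\E[\mathcal D_u'\mathcal D_sF_v],
\]
where a prime means that every $\theta_i$ is replaced by $1-\theta_i$. Let
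\[
 \kappa=\Bigl\|\sum_i\theta_i\Gam_i-\tfrac12\Sig\Bigr\|_\infty
 +\Bigl\|\sum_i\theta_i\bm\beta_i\Bigr\|_\infty .
\]
The two tensors inside the norms have means $\frac12(\sum_i\E\Gam_i-\Sig)$ and
$\bm0$. Hence \eqref{eq:size}, \eqref{eq:mean} and Lemma~\ref{lem:max} with
$q=2$ give $\E\kappa'^2=\E\kappa^2\le CL^5/n$. The operator
$\mathcal D_u'\mathcal D_s$ has order at most four, and $L/v\ge1$. By
Lemma~\ref{lem:deriv} and the Cauchy--Schwarz inequality,
\[
 |\partial_u\partial_s\Lambda|\le C(L/v)^2\,\E[\kappa\kappa']
 \le CL^7/(nv^2).
\]
Since $v\ge(2-s-u)/2$,
\[
 \int_0^\rho\!\!\int_0^\rho v^{-2}\,du\,ds
 \le\int_0^\rho\frac{4\,ds}{1-s}=16\log n .
\]
The double integral in \eqref{eq:square} is therefore $O(r_n)$.

\medskip\noindent\emph{Step 2: the edge $u=0$.}
Here $v\ge1/2$, and the usual expansion for smooth test functions suffices
\citep[cf.][]{Barbour1986}. For $g\in C_b^\infty$ put
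$|g|_4=\sup_{\bm x}\|\nabla^4g(\bm x)\|_1$. The vector
$\bm Y_{-i}=\bm Y-\theta_i\bm\xi_i$ is independent of the centered vector
$\theta_i\bm\xi_i$. Taylor's formula at $s\bm Y_{-i}$ gives
\begin{align*}
 \E\langle\theta_i\bm\xi_i,\nabla g(s\bm Y)\rangle
 ={}&\frac s2\langle\E\bm\xi_i^{\otimes2},\E\nabla^2g(s\bm Y_{-i})\rangle
 +\frac{s^2}4\langle\E\bm\xi_i^{\otimes3},\E\nabla^3g(s\bm Y_{-i})\rangle\\
 &+O(\|\bm\xi_i\|_{(4)}^4|g|_4),
\end{align*}
and also
\[
 \|\E\nabla^rg(s\bm Y)-\E\nabla^rg(s\bm Y_{-i})\|_1
 \le\|\bm\xi_i\|_{(4)}^{4-r}|g|_4,\qquad r=2,3 .
\]
For $r=2$ this uses that the linear term has mean zero. We may thus replace
$\bm Y_{-i}$ by $\bm Y$ without changing the order of the error. Summing over
$i$ and using \eqref{eq:size}, we obtain
\begin{equation}\label{eq:cumulant}
\begin{split}
 &\E\langle\bm Y,\nabla g(s\bm Y)\rangle
 -\frac s2\langle\Sig,\E\nabla^2g(s\bm Y)\rangle\\
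 &\qquad=\frac s2\langle\Del,\E\nabla^2g(s\bm Y)\rangle
 +\frac{s^2}4\langle\mathsf K,\E\nabla^3g(s\bm Y)\rangle+O(L^4|g|_4/n).
\end{split}
\end{equation}

Let $\mathsf m_r(s)=\E\nabla^rF_{1-s^2/2}(s\bm Y)$. Then
$\mathsf m_0(s)=\Lambda(s,0)$, $\mathsf m_r(0)=(-1)^r\mathsf J_r(t)$, and
$\|\mathsf m_r(s)\|_1\le CL^{r/2}$ for $r\le6$ by Lemma~\ref{lem:deriv}. For
$r\le3$ and a fixed $r$-tensor $\mathsf V$ with $\|\mathsf V\|_\infty\le1$, take
$g=\langle\mathsf V,\nabla^rF_{1-s^2/2}\rangle$, so that $|g|_4\le CL^{2+r/2}$.
By \eqref{eq:heat}, formula \eqref{eq:cumulant} becomes
\begin{equation}\label{eq:ode}
 \frac d{ds}\langle\mathsf V,\mathsf m_r(s)\rangle
 =\frac s2\langle\mathsf V\otimes\Del,\mathsf m_{r+2}(s)\rangle
 +\frac{s^2}4\langle\mathsf V\otimes\mathsf K,\mathsf m_{r+3}(s)\rangle
 +O(L^{6+r/2}/n).
\end{equation}
Put $\eta=L^{7/2}/\sqrt n$. Then $L^6/n\le\eta^2\le\eta\le1$, and
\eqref{eq:mean} gives $L\|\Del\|_\infty+L^{3/2}\|\mathsf K\|_\infty\le M\eta$.
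So the right side of \eqref{eq:ode} is $O(L^{r/2}\eta)$. Integrating and taking
the supremum over $\mathsf V$ gives
\[
 \|\mathsf m_r(s)-\mathsf m_r(0)\|_1\le CL^{r/2}\eta,\qquad r=2,3 .
\]
Inserting these two bounds into \eqref{eq:ode} with $r=0$ yields
\[
 \frac d{ds}\Lambda(s,0)=\frac s2\langle\Del,\mathsf J_2(t)\rangle
 -\frac{s^2}4\langle\mathsf K,\mathsf J_3(t)\rangle+O(\eta^2).
\]
Integrate over $[0,\rho]$. Since $\Lambda(0,0)=G_k(t)$ and $1-\rho=n^{-4}$,
\[
 2\Lambda(\rho,0)-\Lambda(0,0)=G_k(t)+H(t)+O(\eta^2).
\]

\medskip\noindent\emph{Step 3: removing the smoothing.}
Let $\widetilde{\bm W}=\rho\bm W+\sqrt{1-\rho^2}\bm Z$, with $\bm Z$ independent
of $\bm W$. As $\eta^2\le r_n$, Steps 1--2 and \eqref{eq:square} show that,
uniformly in $t$,
\begin{equation}\label{eq:smoothed}
 \Prob(\widetilde W_{[k]}\le t)=\Lambda(\rho,\rho)=G_k(t)+H(t)+O(r_n).
\end{equation}
From $\E\|\bm W\|_\infty\le ML\sqrt n$ and $\E\|\bm Z\|_\infty\le C\sqrt L$ we
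get $\E\|\widetilde{\bm W}-\bm W\|_\infty\le CL/n^2$. By \eqref{eq:order} and
Markov's inequality, $\Prob(|\widetilde W_{[k]}-W_{[k]}|>1/n)\le CL/n$. Up to
this error, $\Prob(W_{[k]}\le t+x)$ lies between the values of
\eqref{eq:smoothed} at the two thresholds $t+y$ with $y=x\pm1/n$. By
\eqref{eq:J}, $f_k\le C\sqrt L$, $|f_k'|\le CL$ and $|H'|\le C\eta\sqrt L$.
Hence, for both values of $y$,
\begin{align*}
 G_k(t+y)+H(t+y)&=G_k(t)+yf_k(t)+H(t)+O(Ly^2+\eta\sqrt L\,|y|)\\
 &=G_k(t)+xf_k(t)+H(t)+O(Lx^2+\eta^2).\qedhere
\end{align*}
\end{proof}

\subsection{Bootstrap centering and quantile inversion}

The leading random part of the critical value is given by
$U_\alpha=\langle\mathbf A_\alpha,\bar{\bm X}^{\,2}-\Sig\rangle$.

\begin{lemma}[Linearized critical value]\label{lem:quantile}
Under the hypotheses of Theorem~\ref{thm:main}, with $c$ small enough, there is
a constant $C_0$ such that on $\mathcal E_n$
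\[
 \bigl|f_\alpha(\hat c_{1-\alpha,k}-c_\alpha+U_\alpha)
 +\gamma Q_{n,k}(c_\alpha)\bigr|\le C_0r_n,\qquad \epsilon<\alpha<1-\epsilon .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
Condition on data in $\mathcal E_n$. Put
$\widetilde{\bm X}_i=\bm X_i-\bar{\bm X}$ and
\[
 \bm\xi_i=w_i\widetilde{\bm X}_i/\sqrt n,\qquad
 \Gam_i=\tau^w(w_i)\widetilde{\bm X}_i^{\otimes2}/n,\qquad \bm\beta_i=\bm0 .
\]
The Stein identity for $w_i$ gives \eqref{eq:stein}, and
$\|\widetilde{\bm X}_i\|_\infty\le CL$ gives \eqref{eq:size}. Moreover,
\[
 \sum_i\E^*\Gam_i-\Sig=\Del=\bar{\bm X}^{\,2}-\Sig-\bar{\bm X}^{\otimes2},
 \qquad \mathsf K=\gamma n^{-3/2}\sum_i\widetilde{\bm X}_i^{\otimes3}.
\]
By \eqref{eq:event}, $\|\bar{\bm X}\|_\infty\le CL^{3/2}/\sqrt n$ and
$\|\widetilde{\bm X}_i^{\otimes3}-\bm X_i^{\otimes3}\|_\infty
\le CL^2\|\bar{\bm X}\|_\infty$. Together with the case $r=3$ of
\eqref{eq:event}, this gives
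\[
 \|\Del-(\bar{\bm X}^{\,2}-\Sig)\|_\infty\le CL^3/n,\qquad
 \|\mathsf K-\gamma\mathsf M_3/\sqrt n\|_\infty\le CL^{7/2}/n .
\]
Thus \eqref{eq:mean} holds, and
$H(c_\alpha)=f_\alpha U_\alpha+\gamma Q_{n,k}(c_\alpha)+O(L^5/n)$ by
\eqref{eq:J}. Let $x_0=-U_\alpha-\gamma Q_{n,k}(c_\alpha)/f_\alpha$.
Theorem~\ref{thm:edge} gives, for all $x$,
\[
 |\hat F_{n,k}(c_\alpha+x)-(1-\alpha)-f_\alpha(x-x_0)|\le C(r_n+Lx^2).
\]
By \eqref{eq:central} and \eqref{eq:event}, $|x_0|\le CL^{7/2}/\sqrt n$, so
$Lx_0^2\le Cr_n$. At $x_\pm=x_0\pm C_0r_n/f_\alpha$ the right side is therefore
at most $C_1r_n(1+C_0^2Lr_n)$, with $C_1$ independent of $C_0$. Take $C_0=3C_1$
and $c\le C_0^{-2}$. Since $Lr_n=L^9/n\le c$, this bound is smaller than
$C_0r_n$, and so
\[
 \hat F_{n,k}(c_\alpha+x_-)<1-\alpha<\hat F_{n,k}(c_\alpha+x_+).
\]
Hence $x_-\le\hat c_{1-\alpha,k}-c_\alpha\le x_+$, which is the assertion.
\end{proof}

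\subsection{Coverage expansion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\alpha\in(\epsilon,1-\epsilon)$, write $\mathbf A=\mathbf A_\alpha$, and
put
\[
 \zeta_i=n^{-1}\langle\mathbf A,\bm X_i^{\otimes2}-\E\bm X_i^{\otimes2}\rangle,
 \qquad \bm\xi_i=\bm X_i/\sqrt n+\zeta_i\one .
\]
Then $\bm W=\bm S_n+U_\alpha\one$, so $W_{[k]}=T_{n,[k]}+U_\alpha$. We check the
hypotheses of Theorem~\ref{thm:edge}.

As a function of $\bm X_i$, the vector $\bm\xi_i$ has Jacobian
$n^{-1/2}\mathbf I_d+2n^{-1}\one(\mathbf A\bm X_i)^\top$. Apply
\eqref{eq:kernel} to $h(\bm X_i)=n^{-1/2}\nabla g(\bm\xi_i)$, which is bounded
and has first derivatives of at most linear growth. The chain rule gives
\eqref{eq:stein} with
\[
 \Gam_i=n^{-1}\bm\tau_i+2n^{-3/2}\bm\tau_i\mathbf A\bm X_i\one^\top,
 \qquad \bm\beta_i=\zeta_i\one .
\]
Since $\|\mathbf A\|_1\le CL$, Minkowski's inequality bounds the $L^4$ norms of
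$n\zeta_i$ and of $\|\mathbf A\bm X_i\|_1$ by $CL$. With \eqref{eq:envelope}
and the Cauchy--Schwarz inequality, this gives
$\|\Gam_i-\bm\tau_i/n\|_{(2)}\le CL^2n^{-3/2}$. Condition~\eqref{eq:size}
follows, and so does $\|\sum_i\E\Gam_i-\Sig\|_\infty\le CL^2/\sqrt n$.

Now expand $\bm\xi_i^{\otimes2}$ and $\bm\xi_i^{\otimes3}$ entrywise. The $L^4$
norms of $X_{ij}/\sqrt n$ and $\zeta_i$ are at most $C/\sqrt n$ and $CL/n$, so
H\"older's inequality gives
\[
 \|\Del-\bm\mu\one^\top-\one\bm\mu^\top\|_\infty\le CL^2/n,\qquad
 \|\mathsf K-\mathsf M_3/\sqrt n\|_\infty\le CL/n,
\]
where
\[
 \bm\mu=n^{-1/2}\sum_i\E[\zeta_i\bm X_i]
 =n^{-3/2}\sum_i\E[(\bm X_i^\top\mathbf A\bm X_i)\bm X_i],
 \qquad \|\bm\mu\|_\infty\le CL/\sqrt n .
\]
This proves \eqref{eq:mean}. Also,
\[
 \bm\mu^\top\mathbf\Psi_\alpha\one
 =\frac1{2n^{3/2}f_\alpha}\sum_i
 \E[(\bm X_i^\top\mathbf\Psi_\alpha\bm X_i)(\bm X_i^\top\mathbf\Psi_\alpha\one)]
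 =\E R_{n,k}(\alpha),
\]
so \eqref{eq:J} gives
$H(c_\alpha)=\E R_{n,k}(\alpha)+Q_{n,k}(c_\alpha)+O(L^3/n)$.

Put $y_\pm=\{-\gamma Q_{n,k}(c_\alpha)\pm2C_0r_n\}/f_\alpha$. By
\eqref{eq:central} and $Lr_n\le1$, we have $Ly_\pm^2\le Cr_n$.
Theorem~\ref{thm:edge} yields, for both signs,
\[
 \Prob(W_{[k]}>c_\alpha+y_\pm)
 =\alpha-(1-\gamma)Q_{n,k}(c_\alpha)-\E R_{n,k}(\alpha)+O(r_n).
\]
On $\mathcal E_n$, Lemma~\ref{lem:quantile} gives
$c_\alpha+y_-<\hat c_{1-\alpha,k}+U_\alpha<c_\alpha+y_+$, and therefore
\[
 W_{[k]}>c_\alpha+y_+\ \Longrightarrow\ T_{n,[k]}>\hat c_{1-\alpha,k}
 \ \Longrightarrow\ T_{n,[k]}\ge\hat c_{1-\alpha,k}
 \ \Longrightarrow\ W_{[k]}>c_\alpha+y_- .
\]
As $\Prob(\mathcal E_n^c)\le4/n$, the expansion holds for both rejection rules,
uniformly in $\alpha$.

Finally, each entry of $\bar{\bm X}^{\,3}$ has $L^1$ norm at most $C$. Hence
\eqref{eq:central} gives
\[
 \E|R_{n,k}(\alpha)|\le\frac{C\|\mathbf\Psi_\alpha\|_1^2}{\sqrt n\,f_\alpha}
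 \le\frac{CL_d^2}{\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
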